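# A Short Proof of a Corrected Convergence Theorem for Regularization Methods in Degenerate Non-Linear Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

We revisit a theorem of Migot, Dussault and Haddou on programs with complementarity, vanishing and kink constraints. It asserts that, under a constant rank condition, limits of strong epsilon-stationary points of a large family of regularizations are M-stationary. The theorem is false as stated: it fails for the butterfly relaxation on a problem with two variables and linear data. We give a short, self-contained proof of a corrected version. We take the limits in the hypotheses locally uniformly, and we add a sign condition for vanishing and kink constraints. M-stationarity then follows from a branchwise rank condition, provided that the slopes of the relaxation times the multipliers tend to zero. This proviso is automatic for the Kanzow–Schwartz relaxation. It is not needed when the ordinary constraints satisfy the rank condition and no abnormal multiplier involves the degenerate ones. Examples show that the result fails if any one of these changes is undone.

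**2010 MSC:** 90C30, 90C33, 49M37, 65K05.

**Keywords:** MPCC; MPVC; Cardinality Constraint; Relaxation Methods; M-Stationarity.

## 1 Introduction

We are concerned with the problem

$$
\min_{x\in\mathbb R^n} f(x)\quad\text{s.t.}\quad g(x)\le 0,\quad h(x)=0,\quad (G_i(x),H_i(x))\in C_i\quad(i=1,\dots,q).\tag{1}
$$

All functions are continuously differentiable. The indices are divided among complementarity, vanishing and kink constraints:

$$
C_i=\begin{cases}\{(a,b)\mid a\ge0,\ b\ge0,\ ab=0\},& i\in\mathcal I_{CC},\\ \{(a,b)\mid b\ge0,\ ab\le0\},& i\in\mathcal I_{VC},\\ \{(a,b)\mid b\ge0,\ ab=0\},& i\in\mathcal I_{KC}.\end{cases}
$$

Regularization methods enlarge the sets $C_i$ and solve a sequence of ordinary non-linear programs. Methods designed to reach M-stationary points appear in [5, 7, 8, 10] for complementarity constraints, in [6] for vanishing constraints and in [4] for cardinality constraints. Kanzow and Schwartz [9] showed that M-stationarity can be lost when the sub-problems are solved inexactly. Strong epsilon-stationarity was introduced in [13] as a remedy.

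In [12], Migot, Dussault and Haddou treat the three kinds of constraints together. Their main result is Theorem 6.4. It considers any scheme satisfying six hypotheses (H1)–(H6), with a tolerance $\epsilon_k$ that is negligible compared with the relaxation $\bar t_k$ of the bounds. It states that a limit of strong epsilon-stationary points is M-stationary if it satisfies a rank condition called G-CRSC.

**We do not prove that theorem as stated, because it is false** (Example 2). We prove Theorem 4.3, whose case (a) is the same statement with four changes.

1. The slopes of the relaxation times the multipliers must tend to zero.
2. The rank condition is tested on every branch of the multiplier cone, using only that branch.
3. The relaxation of a vanishing or kink constraint satisfies a sign condition.
4. The limits in (H5) and (H6) are locally uniform.

Case (b) replaces the first two conditions by a constraint qualification that does not involve the iterates. Section 5 gives one counterexample for each change.

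The proof rounds the multipliers to nearby vectors with M-stationary signs, and then passes to the limit by an orthogonal projection. Unlike the argument in [12], it needs no product formula for the relaxation map, no reduction to linearly independent gradients and no theorem on bounded multipliers.

The plan of first obtaining approximate M-stationarity and then applying a closedness property is not ours. It comes from [3] for non-linear programs, from Ramos [14] and Andreani, Haeser, Secchin and Silva [2] for complementarity constraints, and from Mehlitz [11] for disjunctive programs. These are the closest earlier works, and we claim no novelty for the conclusion in the case of complementarity constraints relaxed as in [7, 8]. The constant rank of the subspace component (CRSC) is due to Andreani, Haeser, Schuverdt and Silva [1], and Lemma 3.2 is in substance their result applied to each branch. No result from these papers is used without proof.

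## 2 Preliminaries

We write $\|\cdot\|$ for the maximum norm. A multiplier is a vector $\mu=(\lambda,\nu)$ with $\lambda=(\lambda^g,\lambda^h)$ and $\nu_i=(\nu_i^G,\nu_i^H)$ for $i=1,\dots,q$. We set

$$
D(x)\mu:=\nabla g(x)\lambda^g+\nabla h(x)\lambda^h-\nabla G(x)\nu^G-\nabla H(x)\nu^H .
$$

Let $x^*$ be feasible. Let $\Lambda_0$ be the set of $\lambda$ such that $\lambda^g\ge0$ and $\lambda_j^g=0$ whenever $g_j(x^*)<0$. With $(a^*,b^*):=(G_i(x^*),H_i(x^*))$, let $\Lambda_i$ be the set of $\nu_i$ satisfying the following conditions.

- **(M1)** $a^*\nu_i^G=b^*\nu_i^H=0$.
- **(M2)** Either $\nu_i^G\nu_i^H=0$, or $i\in\mathcal I_{CC}$ and both components are positive.
- **(M3)** If $i\in\mathcal I_{VC}$, then $\nu_i^G\le0$; if moreover $a^*<0$, then $\nu_i^H\ge0$.

These sets are closed cones. We put $\Lambda:=\Lambda_0\times\Lambda_1\times\dots\times\Lambda_q$.

**Definition 2.1.** The point $x^*$ is *M-stationary* if $-\nabla f(x^*)\in D(x^*)\Lambda$. A multiplier $\mu\in\Lambda$ is *abnormal* if $D(x^*)\mu=0$.

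This is the explicit form of M-stationarity given in [12, (6)].

## 3 A Constraint Qualification for the Convergence Analysis

The cone $\Lambda_i$ is convex unless $a^*=b^*=0$. In that case it is the union of the following pieces:

- $\mathbb R_+^2$, $\mathbb R\times\{0\}$ and $\{0\}\times\mathbb R$, for $i\in\mathcal I_{CC}$;
- $\mathbb R_-\times\{0\}$ and $\{0\}\times\mathbb R$, for $i\in\mathcal I_{VC}$;
- $\mathbb R\times\{0\}$ and $\{0\}\times\mathbb R$, for $i\in\mathcal I_{KC}$.

Choosing one piece for each such index gives a *branch* $B\subset\Lambda$. The branches are finite in number and cover $\Lambda$. Each branch is the convex cone generated by the set $E$ of signed coordinate vectors that it contains.

**Definition 3.1.** *Branchwise CRSC* holds at $x^*$ if, for every branch $B$, the family $\{D(x)e\mid e\in E_0\}$ has constant rank for $x$ near $x^*$, where

$$
E_0:=\{e\in E\mid -D(x^*)e\in D(x^*)B\}.
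$$

For $q=0$ this is the CRSC of [1]. The condition holds whenever every subfamily of the active gradients has locally constant rank, and in particular for affine data.

**Remark 1.** The branches correspond to the partitions in [12, Definition 5.1]. That definition uses the whole cone $D(x^*)\Lambda$ where we use $D(x^*)B$. It also tests only the partitions that carry an abnormal multiplier with certain strict signs. Example 3 shows that neither feature can be kept. We also reverse two signs for vanishing constraints that appear to be misprinted there.

**Lemma 3.2.** *Assume branchwise CRSC at $x^*$. If $x^k\to x^*$, $\mu^k\in\Lambda$ and $D(x^k)\mu^k\to w$, then $w\in D(x^*)\Lambda$.*

*Proof.* Along a subsequence, all $\mu^k$ lie in one branch $B$, so $\mu^k=\sum_{e\in E}\gamma_e^ke$ with $\gamma^k_e\ge0$. Put $K:=D(x^*)B$. Let $L_k$ and $L$ be the spans of $\{D(x)e\mid e\in E_0\}$ at $x^k$ and at $x^*$. The definition of $E_0$ gives $L\subset K$.

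Choose elements of $E_0$ that give a basis of $L$. By the rank condition, they give a basis of $L_k$ for large $k$. Hence the orthogonal projectors $Q_k$ onto $L_k^\perp$ converge to the projector $Q$ onto $L^\perp$, and

$$
\sum_{e\in E\setminus E_0}\gamma_e^k\,Q_kD(x^k)e=Q_kD(x^k)\mu^k\longrightarrow Qw .
$$

Suppose that the coefficients on the left are unbounded. Normalizing them and taking a limit gives $\sum_{e\in E\setminus E_0}\gamma_eD(x^*)e\in L$ with $0\ne\gamma\ge0$. Any $e$ with $\gamma_e>0$ then satisfies $-D(x^*)e\in K+L=K$, which contradicts $e\notin E_0$.

The coefficients therefore have a convergent subsequence, and its limit gives $w\in K+L=K$. ∎

## 4 The Regularization Methods

### 4.1 Hypotheses on the Relaxation

At step $k$, we are given $\bar t_k>0$ and a function $\Phi_k:\mathbb R^2\to\mathbb R$. The function may depend on $i$, which we omit from the notation. Following [12], the constraint $(a,b)\in C_i$ is replaced by the constraints below.

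| Constraint | Indices | Multiplier |
|---|---|---|
| $a\ge-\bar t_k$ | $i\in\mathcal I_{CC}$ | $\eta^G$ |
| $b\ge-\bar t_k$ | all $i$ | $\eta^H$ |
| $\Phi_k(a,b)\le0$ | all $i$ | $\eta^+$ |
| $\Phi_k(-a,b)\le0$ | $i\in\mathcal I_{KC}$ | $\eta^-$ |

The multiplier of an absent constraint is zero. We use four hypotheses.

- **(A1)** $\Phi_k$ is $C^1$, and there are $C^1$ functions $\varphi_k,\psi_k:\mathbb R\to\mathbb R$ such that every zero $(a,b)$ of $\Phi_k$ satisfies $\varphi_k(b)\ge0$, $\psi_k(a)\ge0$, and $a=\varphi_k(b)$ or $b=\psi_k(a)$.
- **(A2)** The functions $\varphi_k,\psi_k$ and their derivatives tend to zero uniformly on bounded sets.
- **(A3)** For large $k$, $\Phi_k$ is positive at $(1,1)$ and negative at $(-1,1)$ and $(1,-1)$.
- **(A4)** If $i\in\mathcal I_{VC}\cup\mathcal I_{KC}$, then $\Phi_k(a,b)<0$ whenever $a<\varphi_k(b)$.

**Remark 2.** We regard the hypotheses of [12] as conditions in the $(a,b)$-plane. Then (A1) is (H1) together with (H4). Hypothesis (A2) is the locally uniform version of (H5) and (H6), and follows from them when $\varphi_k,\psi_k$ are concave.

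Hypothesis (H3) says that $\{\Phi_k\le0\}$ converges to $\{ab\le0\}$. It implies (A3), since by (A1) and (A2) the sign of $\Phi_k$ is eventually constant on a fixed disc around each of the three points. We do not need (H2). Hypothesis (A4) is an addition.

**Example 1.** The function of Kanzow and Schwartz [8] is $\phi(u,v)=uv$ for $u+v\ge0$ and $\phi(u,v)=-\frac12(u^2+v^2)$ otherwise. It has the sign of $\min(u,v)$. The map $\Phi_k(a,b)=\phi(a-\psi_k(b),b-\psi_k(a))$ satisfies (A1)–(A4) for large $k$, with $\varphi_k=\psi_k$, in the following two cases.

- The Kanzow–Schwartz relaxation: $\psi_k\equiv t_k\downarrow0$.
- The butterfly relaxation [5]: $\psi_k(z)=t_kz/(z+r_k)$ for $z\ge0$, continued linearly for $z<0$, with $r_k\downarrow0$ and $0<t_k=o(r_k)$.

The map $(a-t_k)(b-t_k)$ of [7] satisfies (A1)–(A3).

The next lemma contains all that we need to know about $\nabla\Phi_k$.

**Lemma 4.1.** *Assume (A1)–(A3). For large $k$, every zero $(a,b)$ of $\Phi_k$ with $\nabla\Phi_k(a,b)\neq0$ satisfies one of the following, for some $c\ne0$:*

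*(i) $b=\psi_k(a)\ge0$ and $\nabla\Phi_k(a,b)=c\,(-\psi_k'(a),1)$, with $c<0$ if $a<0$;*

*(ii) $a=\varphi_k(b)\ge0$ and $\nabla\Phi_k(a,b)=c\,(1,-\varphi_k'(b))$, with $c<0$ if $b<0$.*

*If $i\in\mathcal I_{VC}\cup\mathcal I_{KC}$ and (A4) holds, then $c>0$ in (ii). Moreover, every zero then has $a\ge0$, and $\partial_b\Phi_k(a,b)=0$ at a zero with $a=0$.*

*Proof.* By the implicit function theorem, the zeros near $(a,b)$ form a regular $C^1$ curve. By (A1), one of the two graphs contains a sequence of other points of this curve converging to $(a,b)$. That graph passes through $(a,b)$ with the same tangent as the curve. This gives one of the two formulas.

Suppose that the first formula holds and $a<0$. The connected set $\{(u,v)\mid u<0,\ v>\psi_k(u)\}$ contains no zero by (A1), and it contains $(-1,1)$ for large $k$. By (A3), $\Phi_k$ is negative on this set, so $c=\partial_b\Phi_k(a,b)\le0$. The sign in (ii) follows by symmetry.

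Under (A4), $\Phi_k$ is negative to the left of the graph $a=\varphi_k(b)$, so $c=\partial_a\Phi_k(a,b)\ge0$ in (ii). Every zero satisfies $a\ge\varphi_k(b)\ge0$. At a zero with $a=0$, either the gradient vanishes or the curve of zeros has a vertical tangent. In both cases $\partial_b\Phi_k(a,b)=0$. ∎

### 4.2 Convergence to M-Stationary Points

We restate [12, Definition 6.3]. At $(a,b)=(G_i(x^k),H_i(x^k))$, the multipliers of the $i$-th group of relaxed constraints enter the gradient of the Lagrangian through

$$
\nu_i^k:=(\eta^G,\eta^H)-\eta^+\nabla\Phi_k(a,b)-\eta^-R\,\nabla\Phi_k(-a,b),\qquad R:=\operatorname{diag}(-1,1).\tag{2}
$$

**Definition 4.2.** The point $x^k$ is *strongly $\epsilon_k$-stationary* if there are multipliers $\lambda^k$, with $\lambda^{g,k}\ge0$, and $\eta^G,\eta^H,\eta^\pm\ge0$ for each $i$, such that:

- $\|\nabla f(x^k)+D(x^k)(\lambda^k,\nu^k)\|\le\epsilon_k$;
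- $g_j(x^k)\le\epsilon_k$ and $|\lambda_j^{g,k}g_j(x^k)|\le\epsilon_k$ for all $j$, and $\|h(x^k)\|\le\bar t_k+O(\epsilon_k)$;
- each bound $u\ge-\bar t_k$, with multiplier $\eta$, satisfies $u+\bar t_k\ge-\epsilon_k$ and $|\eta(u+\bar t_k)|\le\epsilon_k$;
- each constraint involving $\Phi_k$ holds exactly, and its multiplier is zero unless it is active.

Let $\sigma_k$ be the largest of the slopes $|\varphi_k'(H_i(x^k))|$ and $|\psi_k'(\pm G_i(x^k))|$ over all $i$. By (A2), $\sigma_k\to0$ when $\{x^k\}$ is bounded.

**Theorem 4.3.** *Assume (A1)–(A4), $\bar t_k\to0$ and $\epsilon_k=o(\bar t_k)$. Let $x^k$ be strongly $\epsilon_k$-stationary, with $x^k\to x^*$. Then $x^*$ is feasible for (1). It is M-stationary in each of the following cases:*

*(a) branchwise CRSC holds at $x^*$, and $\sigma_k\|\nu^k\|\to0$;*

*(b) the system $g\le0$, $h=0$ alone satisfies CRSC at $x^*$, and every abnormal multiplier $(\lambda,\nu)$ has $\nu=0$.*

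*Proof.* For a fixed $i$, write $(a,b)$ and $(a^*,b^*)$ for the values of $(G_i,H_i)$ at $x^k$ and at $x^*$. Throughout, $k$ is large.

*Feasibility.* Passing to the limit gives $g(x^*)\le0$, $h(x^*)=0$, $b^*\ge0$, and $a^*\ge0$ if $i\in\mathcal I_{CC}$. Suppose that $a^*,b^*>0$. By (A3), $\Phi_k$ has a zero on the segment from $(a,b)$ to $(1,1)$. These zeros stay in a compact subset of the open positive quadrant, which contradicts (A1) and (A2). For $i\in\mathcal I_{KC}$, the same argument excludes $-a^*,b^*>0$. Hence $(a^*,b^*)\in C_i$.

*Rounding the multipliers.* We may take $\eta^-=0$ in (2). Indeed, let $i\in\mathcal I_{KC}$. By Lemma 4.1, the two constraints involving $\Phi_k$ can both be active only if $a=0$, and their gradients are then opposite. Subtracting $\min(\eta^+,\eta^-)$ from both multipliers therefore leaves $\nu_i^k$ unchanged. If it is $\eta^-$ that remains, we replace $G_i$ by $-G_i$, which preserves $C_i$ and $\Lambda_i$.

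Put $\delta_k:=\epsilon_k/\bar t_k$. Let $\hat\eta^G:=\eta^G$ if $a<0$ and $\hat\eta^G:=0$ otherwise, and define $\hat\eta^H$ from $b$ in the same way. By Definition 4.2, each multiplier changes by at most $\delta_k$. Now set

$$
\hat\nu_i^k=(\hat\nu^G,\hat\nu^H):=\begin{cases}(\hat\eta^G,\ \hat\eta^H)&\text{if }\eta^+\nabla\Phi_k(a,b)=0,\\ (\hat\eta^G,\ -\eta^+c)&\text{otherwise, in case (i) of Lemma 4.1},\\ (-\eta^+c,\ \hat\eta^H)&\text{otherwise, in case (ii)}.\end{cases}
$$

In case (i), $\nu_i^k=(\eta^G+\eta^+c\,\psi_k'(a),\ \eta^H-\eta^+c)$. Since $b\ge0$, we have $\eta^H\le\delta_k$, and so $|\eta^+c|\le\|\nu^k\|+\delta_k$. Case (ii) is symmetric. In all three cases,

$$
\|\nu_i^k-\hat\nu_i^k\|\le\delta_k+\sigma_k(\|\nu^k\|+\delta_k).\tag{3}
$$

We check that $\hat\nu_i^k\in\Lambda_i$.

- If $\hat\nu^G\ne0$, then either $a=\varphi_k(b)$, or $a<0$ and $i\in\mathcal I_{CC}$. For large $k$, each alternative forces $a^*=0$. Likewise, $\hat\nu^H\ne0$ forces $b^*=0$. This is (M1).
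- If both components are non-zero, then both are positive. In case (i), for instance, $\hat\eta^G\ne0$ gives $a<0$ and hence $c<0$. This is (M2) for $i\in\mathcal I_{CC}$.
- For the other indices, $\eta^G=0$ and $c>0$ in case (ii), so $\hat\nu^G\le0$. The previous point then gives $\hat\nu^G\hat\nu^H=0$. If $i\in\mathcal I_{VC}$ and $a^*<0$, then $(a,b)$ is not a zero of $\Phi_k$, so $\hat\nu^H=\hat\eta^H\ge0$. This gives (M2) and (M3).

Finally, define $\hat\lambda^k\in\Lambda_0$ from $\lambda^k$ by setting $\lambda_j^{g,k}$ to zero whenever $g_j(x^*)<0$. Definition 4.2 gives $\lambda^k-\hat\lambda^k\to0$.

*Passing to the limit.* In case (a), inequality (3) gives $D(x^k)(\hat\lambda^k,\hat\nu^k)\to-\nabla f(x^*)$. Lemma 3.2 shows that $x^*$ is M-stationary.

In case (b), put $\rho_k:=1+\|\nu^k\|$. Along a subsequence, $(1,\nu^k)/\rho_k\to(r,\nu)\ne0$. By (3), $\hat\nu^k/\rho_k\to\nu$, so $\nu_i\in\Lambda_i$ for every $i$. Moreover,

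$$
D(x^k)(\hat\lambda^k/\rho_k,0)\longrightarrow-r\nabla f(x^*)-D(x^*)(0,\nu).
$$

Lemma 3.2, applied to $g$ and $h$ alone, gives $\lambda\in\Lambda_0$ with $r\nabla f(x^*)+D(x^*)(\lambda,\nu)=0$. If $r=0$, then $(\lambda,\nu)$ is abnormal with $\nu\ne0$, which is excluded. So $r>0$, and we divide by $r$. ∎

**Corollary 1.** *Under the general assumptions of Theorem 4.3, $x^*$ is M-stationary if the functions $\varphi_k,\psi_k$ are constant and branchwise CRSC holds at $x^*$. It is also M-stationary, for arbitrary $\varphi_k,\psi_k$, if zero is the only abnormal multiplier.*

*Proof.* In the first case $\sigma_k=0$, so (a) applies. In the second, the family tested by CRSC for $g\le0$, $h=0$ consists of the vectors $\pm\nabla h_j$, and the $\nabla h_j(x^*)$ are linearly independent. So (b) applies. ∎

## 5 Counterexamples

In this section $q=1$, $G(x)=x_1$ and $H(x)=x_2$. We take $t_k\downarrow0$, $\bar t_k\downarrow 0$ and $0<\epsilon_k=o(\bar t_k)$. Multipliers that are not mentioned are zero. Each example satisfies the assumptions of [12, Theorem 6.4] and has a limit $x^*=0$ that is not M-stationary.

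**Example 2 (the condition on the slopes).** Consider

$$
\min\ x_1-x_2\quad\text{s.t.}\quad -x_2\le0,\quad 0\le x_1\perp x_2\ge0 .
$$

The gradients are constant, so every constant rank condition holds. At the origin, stationarity forces $\nu^G=1$ and $\nu^H=-1-\lambda^g<0$, which violates (M2).

Take either the butterfly relaxation of Example 1, or

$$
\psi_k(z)=t_k\max(z,0)^2,\qquad \Phi_k(a,b)=(a-\psi_k(b))(b-\psi_k(a)).
$$

The second scheme satisfies (H1)–(H6) literally, as well as (A2). In particular, a given point lies in $\{\Phi_k\le0\}$ for all large $k$ exactly when $ab\le0$.

For large $k$ and small $s>0$, let $x^k=(s,\psi_k(s))$. Put $p:=\psi_k'(s)\in(0,1)$ and $c:=s-\psi_k(\psi_k(s))>0$. Then $\Phi_k(x^k)=0$ and $\nabla\Phi_k(x^k)=c(-p,1)$. With $\eta^+=1/(cp)$ and $\lambda^g=1/p-1$, the gradient of the Lagrangian is

$$
(1,-1)+\Big(\frac1p-1\Big)(0,-1)+\frac1p(-p,1)=0 .
$$

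All the relaxed constraints hold, and the only residual is $|\lambda^gg(x^k)|\le\psi_k(s)/\psi_k'(s)$. This ratio equals $s(s+r_k)/r_k$ for the first scheme and $s/2$ for the second. Choosing $s=s_k\to0$ small enough makes it at most $\epsilon_k$. Thus the points $x^k$ are strongly $\epsilon_k$-stationary and converge to the origin.

For the second scheme, $\sigma_k\|\nu^k\|=1$. Boundedness of this product is therefore not enough in case (a).

**Remark 3.** The example locates the gap in [12]. The multipliers $(\lambda^g,\nu^G,\nu^H)=(1/p-1,\,1,\,-1/p)$ have M-stationary signs in the limit after normalization. The reduction to linearly independent gradients in [12, Remark 3] turns them into $(0,1,-1)$, and this property is lost.

**Example 3 (the rank condition).** Take $\Phi_k(a,b)=ab$ and $\varphi_k=\psi_k=0$, and consider

$$
\min\ x_2-x_1\quad\text{s.t.}\quad g(x)=(x_2,\ x_3,\ -x_3-x_2^2)\le0,\quad 0\le x_1\perp x_2\ge0 .
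$$

The point $x^k=(0,\epsilon_k,0)$ is strongly $\epsilon_k$-stationary with $\eta^+=1/\epsilon_k$ and $\lambda^g=(0,1,1)/(2\epsilon_k)$. At the origin, stationarity forces $\nu^G=-1$ and $\nu^H=1+\lambda_1^g>0$, which violates (M2).

All three vectors $-\nabla g_j(0)$ belong to $D(0)\Lambda$. Every family tested in [12, Definition 5.1] therefore consists of the three $\nabla g_j$ and some constant vectors. The $\nabla g_j(x)$ span $\{0\}\times\mathbb R^2$ at every $x$, so that definition is satisfied.

Definition 3.1 fails only on the branch where $\nu\in\mathbb R\times\{0\}$. No abnormal multiplier has $\nu^G\neq0$, so a test restricted by strict signs would miss this branch.

**Example 4 (the sign condition).** With the same $\Phi_k$, minimize $x_1+x_2$ subject to one vanishing constraint or one kink constraint. The point $x^k=(0,-\bar t_k)$ is an exact KKT point of the relaxed problem, with $\eta^H=1$ and $\eta^+=1/\bar t_k$. At the origin the gradients are linearly independent, and the only candidate $\nu=(1,1)$ violates (M2). Hence (A4) cannot be dropped.

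**Example 5 (uniform limits).** Let $\omega\ge0$ be a $C^1$ function supported in $[2,4]$, with $\omega(3)=1$ and $\omega'(3)=-1$. Take $\psi_k(z)=t_k\omega(z/t_k)$ and $\Phi_k(a,b)=(a-\psi_k(b))(b-\psi_k(a))$. For each fixed $z$, we have $\psi_k(z)=\psi_k'(z)=0$ for large $k$, so the pointwise hypotheses hold.

Minimize $-x_1-x_2$ subject to $0\le x_1\perp x_2\ge0$. At $x^k=(3t_k,t_k)$ we have $\Phi_k=0$ and $\nabla\Phi_k=3t_k(1,1)$. Thus $x^k$ is an exact KKT point with $\eta^+=1/(3t_k)$. At the origin, zero is the only abnormal multiplier, but $\nu=(-1,-1)$ violates (M2). Hence case (b) fails if (A2) is weakened to pointwise convergence.

## Conclusion

Under (A1)–(A4) and $\epsilon_k=o(\bar t_k)$, the multipliers of a convergent sequence of strong epsilon-stationary points lie within $o(1)+\sigma_k\|\nu^k\|$ of the M-stationary cone. When the relaxation has zero slopes, the second term vanishes and a branchwise rank condition gives M-stationarity. For the butterfly relaxation, no constant rank condition suffices, even with linear data. Controlling the product $\sigma_k\|\nu^k\|$ in addition, or assuming the qualification in case (b), restores the conclusion.
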